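# Limit Points of a Newton-Type Algorithm for Pisarenko's Harmonic Retrieval Method When the Order Is Overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Newton-type algorithm of Mathew, Dasgupta, and Reddy seeks a minimum eigenvector of the covariance matrix of $P$ real sinusoids in white noise. When the filter length $N$ exceeds $2P+1$, these eigenvectors fill a subspace and carry spurious zeros. We ask which of them the algorithm visits, assuming i.i.d. noise with a bounded density and an exponential moment. Almost surely, the direction of the iterates does not converge. For odd $N$, its limit points are exactly the minimum eigenvectors with at most two zeros off the unit circle, however large $N$ is. For even $N$ the same holds, except for vectors with one zero off the circle and none at $\pm1$. For each such vector, almost surely either it or its reversal is a limit point, but not both, and the initial data decide which.

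## I. INTRODUCTION

Pisarenko's method [1] reads the frequencies of sinusoids in white noise from the zeros of a minimum eigenvector of the covariance matrix. The number $P$ of sinusoids is seldom known, so the filter length $N$ is often larger than $2P+1$. The smallest eigenvalue is then repeated, and each of its eigenvectors has spurious zeros besides the true ones. Makhoul [2] showed that the zeros must lie on the unit circle when the eigenvalue is simple, but need not otherwise. Kumaresan [3] showed that the minimum-norm choice puts all spurious zeros strictly on one side of the circle.

Reddy *et al.* [4] gave a Newton-type adaptive version of the method. Mathew, Dasgupta, and Reddy [5] improved it and proved that, from a good initial estimate, the iterates approach the subspace of minimum eigenvectors. Bounds for the noisy power method [6] likewise concern the distance to a subspace. For stochastic gradient searches with nonisolated minima, convergence to a single point is known under broad conditions [7]. We know of no earlier description of what the algorithm of [5] does inside the subspace.

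In this paper, we describe its limit points under the noise assumptions of Section III. Two spurious zeros can leave the unit circle together, and they do so infinitely often, approaching every pair of real or conjugate positions. Three cannot. For even $N$, the limit set also retains a permanent memory of the first few samples.

Section II recalls the algorithm and Section III states the result. Section IV explains the number two, Section V gives examples, and Section VI concludes. The proofs are in the appendix.

## II. THE ALGORITHM AND ITS SPURIOUS ZEROS

The data are

$$x(n)=\sum_{i=1}^P\beta_i\sin(\omega_in+\theta_i)+v(n),\qquad n\ge2-N,\tag{1}$$

with $P\ge0$, $\beta_i\ne0$, and distinct $\omega_i\in(0,\pi)$. Put $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$. The algorithm of [5] is $a(k)=l(k)R^{-1}(k)a(k-1)$ with a positive scalar $l(k)$. Its direction $u(k)=a(k)/\|a(k)\|$ therefore obeys

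$$u(k)=\frac{R^{-1}(k)u(k-1)}{\|R^{-1}(k)u(k-1)\|},\qquad kR(k)=S(k)=S(0)+\sum_{s=1}^k\mathbf x(s)\mathbf x^T(s).\tag{2}$$

We identify a vector $a$ with the polynomial $\sum_{j=0}^{N-1}a_jz^j$, counting a deficiency in degree as zeros at infinity. Let $\mathcal P_d$ denote the real polynomials of degree at most $d$, and put $m=N-2P-1$. The minimum eigenspace of $R_x=\lim R(k)$ is

$$\mathcal N=A\mathcal P_m,\qquad A(z)=\prod_{i=1}^P(1-2z\cos\omega_i+z^2).\tag{3}$$

The $m$ zeros of $b$ are the *spurious zeros* of $Ab$.

Let $\mathcal K$ be the set of unit vectors in $\mathcal N$ with at most two zeros off the unit circle. Call $a\in\mathcal K$ *exceptional* if exactly one zero is off the circle and none is at $\pm1$. Since nonreal zeros come in pairs, exceptional vectors exist only for even $N$.

Let $J$ reverse the coordinates, so that the zeros of $Ja$ are the reciprocals of those of $a$. With $\mathcal F_n=\sigma(v(s):s\le n)$, define

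$$\mu(a)=\mathrm E\big[a^TS(N)a-(Ja)^TS(N)Ja\ \big|\ \mathcal F_0\big],\qquad a\in\mathcal N.\tag{4}$$

This is a quadratic polynomial in $v(2-N),\dots,v(0)$, and $\mu(Ja)=-\mu(a)$. The coefficient of $v(2-N)^2$ is $a_{N-1}^2-a_0^2$, which is nonzero for exceptional $a$. Hence $\mu(a)\ne0$ almost surely for each fixed exceptional $a$.

## III. LIMIT POINTS OF THE ALGORITHM

We make two assumptions.

1. *Noise:* The $v(n)$ are i.i.d. with zero mean, a bounded density, and $\mathrm Ee^{c|v(n)|}<\infty$ for some $c>0$. We scale their variance to one.
2. *Order and initialization:* $m\ge1$, $S(0)$ is any fixed positive definite matrix, and $a(0)$ is any fixed nonzero vector.

Below, $c$ and $C$ are positive constants, $\tilde O$ hides a power of the logarithm, and noninteger times are rounded.

Let $T(k)$ be the symmetric Toeplitz matrix with the same first row as $R(k)$, and put $E(k)=S(k)-kT(k)$. The eigenvalues of $T(k)$ are $\lambda_1(k)\le\lambda_2(k)\le\cdots$, with $\lambda_i=\infty$ for $i>N$. Symmetric Toeplitz matrices commute with $J$, so they preserve *parity*, that is, the two eigenspaces of $J$.

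Let $\mathcal T$ be the space of compressions of symmetric Toeplitz matrices to $\mathcal N$. A Toeplitz form is a linear functional of $|a(e^{i\omega})|^2$. Thus $\mathcal T$ consists of all Toeplitz forms in $b$, has dimension $m+1$, and contains the identity. By Carathéodory's theorem [8, Ch. 4], if the smallest eigenvalue $\lambda$ of $X\in\mathcal T$ has multiplicity $d$, then

$$(Ab)^TX(Ab)=\lambda\|Ab\|^2+\sum_{i=1}^{m+1-d}w_i|b(z_i)|^2.\tag{5}$$

Here the $z_i$ are distinct points of the unit circle, the $w_i$ are positive, and both are invariant under conjugation. The eigenspace is $AU\mathcal P_{d-1}$, where $U=\prod(z-z_i)$. Since (5) has $m+2-d$ real parameters, the cone $\mathcal Z_d\subset\mathcal T$ of multiplicity at least $d$ has codimension $d-1$.

Let $X(k)\in\mathcal T$ be the compression of the Toeplitz matrix whose entry at lag $h$ is $\sum_{s=1}^k(v(s)v(s-h)-\delta_{h0})$. Finally, put

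$$\rho(k)=u^T(k)T(k)u(k)-\lambda_1(k),\qquad r=r_n=(n\log n)^{1/3}.\tag{6}$$

Call $n$ *regular* if $\|R(n)-R_x\|\le n^{-0.4}$ and $|x(s)|\le\log^2n$ for all $s\le n$.

**Lemma 1:** Almost surely, all large $n$ are regular and the following hold.

a. $E(k)=\tilde O(1)$, $R(k)-R_x=\tilde O(k^{-1/2})$, and $R(j)-R(k)=\tilde O(|j-k|^{1/2}/k)$ for $k/2\le j\le2k$. Averages of $E(j)$ over $k^{0.1}$ consecutive indices in $[k/2,k]$ tend uniformly to a matrix $\bar E$.

b. The invariant subspace of $\lambda_1(k),\dots,\lambda_{m+1}(k)$ is a rotation of $\mathcal N$ by $\tilde O(k^{-1/2})$. Under this rotation, $T(k)$ acts on it as $I+X(k)/k+\tilde O(1/k)$.

c. On an enlarged probability space, $X(k)=B(k)+O(k^{0.3})$ for a nondegenerate Brownian motion $B$ in $\mathcal T$.

**Lemma 2:**

a. Let $T$ be symmetric Toeplitz, and let the unit vector $a$ have $d$ zeros at distance at least $\delta\in(0,1]$ from the unit circle. Then
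$$\lambda_{d+1}(T)-\lambda_1(T)\le C\delta^{-2d}\big(a^TTa-\lambda_1(T)\big).\tag{7}$$

b. Almost surely, for every $\epsilon>0$, $\lambda_4(k)-\lambda_1(k)\ge k^{-1/2-\epsilon}$ for all large $k$.

**Lemma 3:**

a. Almost surely, $\rho(k)\le k^{-0.66}$ for all large $k$.

b. There are constants $\theta,C_*>0$ such that, for large regular $n$ and $n'=n+\theta r^2$, the following has probability at least $1/2$ given $\mathcal F_n$:
$$\rho(n')\le C_*r/n,\qquad \max_{n\le j\le n'}\|T(j)-T(n)\|\le C_*r/n.$$

Let $W(n)$ be the span of the three lowest eigenvectors of $T(n)$.

**Lemma 4:** Let $m\ge2$, and let $U$ be a real polynomial of degree $m-2$ whose zeros are simple and on the unit circle. Almost surely there is a sequence of $n$ along which $W(n)\to AU\mathcal P_2$ and $\lambda_3(n)-\lambda_1(n)=O(n^{-0.7})$.

Let $\mathcal L$ be the set of limit points of $\pm u(k)$. Our main result is as follows.

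**Theorem:** Under Assumptions 1 and 2, with probability one:

1. $\mathcal L\subset\mathcal K$. Moreover, for all large $k$, all but at most two zeros of $u(k)$ lie within $k^{-1/40}$ of the unit circle.
2. Every nonexceptional vector of $\mathcal K$ belongs to $\mathcal L$. In particular, $\mathcal L=\mathcal K$ for odd $N$.
3. An exceptional vector $a$ belongs to $\mathcal L$ if $\mu(a)<0$, and does not if $\mu(a)>0$.

## IV. EXCURSIONS FROM THE UNIT CIRCLE

At a given large time, an excursion is unlikely. Since $\mathcal Z_2$ is a closed null set, Lemma 1 gives $\lambda_2(k)-\lambda_1(k)\ge k^{-0.51}$ with probability tending to one. On that event, (7) and Lemma 3a place every zero within $k^{-0.07}$ of the circle.

The theorem concerns the remaining times, and the idea of its proof is as follows. By (7), $d$ zeros can leave the circle only when $d+1$ eigenvalues nearly collide, which means that $B$ comes polynomially close to a cone of codimension $d$. Brownian motion does this infinitely often in codimension two, but not in codimension three. This is the classical dichotomy of Spitzer [9] and Dvoretzky and Erdős [10]. Codimension counts also govern eigenvalue collisions for unstructured Gaussian matrix processes [11], [12].

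Near a triple collision, the noise can steer the iterate. In particular, one circuit around the collision reverses an eigenvector, as observed by Herzberg and Longuet-Higgins [13]. This reflects the stray zeros in the unit circle. The exceptional vectors arise only near double collisions, where no such circuit exists. There the non-Toeplitz term $E(k)/k$ chooses the side.

## V. EXAMPLES

Take $P=0$, $N=2$, and $S(0)$ a multiple of $I$. Then $\mu(a)=(a_0^2-a_1^2)(1-v(0)^2)$. If $|v(0)|<1$, the limit points of the single zero fill $[-1,1]$. If $|v(0)|>1$, they fill the complement of $(-1,1)$ in the extended real line. One sample thus fixes the side forever.

The simulations of [5] use $P=2$ and $N=6$, so that $m=1$. Under our assumptions, the spurious zero again has one of these two intervals as its limit set.

For $m=2$, every direction in $\mathcal N$ is a limit point. For general even $m$, the directions in $\mathcal N$ form a space of dimension $m$, while $\mathcal L$ has dimension only $m/2+1$.

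## VI. CONCLUDING REMARKS

Under Assumptions 1 and 2, we determined the limit set completely for odd $N$ and for $N=2P+2$. For larger even $N$, only the exceptional vectors with $\mu(a)=0$ remain undecided. The exponent $1/40$ is not optimized.

In contrast with the minimum-norm method, the spurious zeros cannot be discarded by a fixed threshold on their modulus. Eventually all but two of them stay arbitrarily close to the circle.

## APPENDIX

We begin with three preliminary results. They show that the iterate does not linger near a wrong eigenvector, although parity is almost conserved.

**Lemma A:** Let $R$ be symmetric with spectrum in a fixed compact subset of $(0,\infty)$ and smallest eigenvalue $\lambda$. Let $\|R_j-R\|\le\epsilon$ with $\epsilon$ small, and let $u_j\propto R_j^{-1}u_{j-1}$ be unit vectors. Put $\rho_j=u_j^TRu_j-\lambda$. Then $\rho_{j'}\le\rho_j+C\epsilon$ for all $j'\ge j$, and

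$$-C\rho_{j-1}-C\epsilon\le\log\|\lambda R_j^{-1}u_{j-1}\|\le-c\rho_{j-1}+C\epsilon.$$

*Proof:* Put $u=u_{j-1}$, $\tau=u^TRu$, and $g=(R-\tau)u$. In an eigenbasis of $R$,

$$u^TR^{-1}(R-\tau)R^{-1}u=\sum_iu_i^2(\lambda_i-\tau)(\lambda_i^{-2}-\tau^{-2})\le-c\|g\|^2.$$

Hence $y=R_j^{-1}u$ satisfies $y^T(R-\tau)y\le-c\|g\|^2+C\epsilon\|g\|+C\epsilon^2$.

So $\tau$ rises by at most $C\epsilon^2$ in one step. It does not rise at all when its distance from the spectrum, which is at most $\|g\|$, exceeds some $C_1\epsilon$. Every interval of a suitable length $C_2\epsilon$ contains a subinterval of length $\epsilon$ that far from the spectrum, and $\tau$ cannot cross it upward.

The last claim follows from $\lambda^{-2}-\|R^{-1}u\|^2=\sum u_i^2(\lambda^{-2}-\lambda_i^{-2})$. ∎

Call a *complex* sequence $y(1),\dots,y(M)$, preceded by zeros, a *loop* if its last $N-1$ terms vanish and its delay vectors satisfy $\sum_{s=1}^M\mathbf y(s)\mathbf y^T(s)=0$. When the inverses exist, put

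$$\Psi(R,y)=R_M^{-1}\cdots R_1^{-1},\qquad R_j=R+\sum_{s\le j}\mathbf y(s)\mathbf y^T(s).$$

**Lemma B:** There is $M=M(N)$ such that, for every positive definite $R$, the matrices $\Psi(R,y)$ over loops of length $M$ span $\mathbb C^{N\times N}$.

*Proof:* Loops can be concatenated and padded with zeros, so the span $\mathcal A$ of all $\Psi(I,y)$ is an algebra. Let $Z$ be the shift matrix and $\Theta=2I+Z+Z^T$. For $j=0,1$, the loop

$$(\sqrt t,\sqrt t,0^{N-1+j},i\sqrt t,i\sqrt t,0^{N-1})$$

gives $\Psi_j=\Psi_-(t)(I+t\Theta)^{-j}\Psi_+(t)$ with $\Psi_\pm(0)=I$. As $t\to0$, $(\Psi_0-\Psi_1)/t\to\Theta$. Thus $Z+Z^T\in\mathcal A$.

Next, enclose a loop between $(\sqrt t,0^{N-1})$ and $(i\sqrt t,0^{N-1})$. The first string raises $R$ to $R+tI$, and the second restores it, through positive definite matrices. For $R=I$ and $t=1$, enclosing $\sqrt2\,y$ gives a multiple of $\Lambda^{-1}\Psi(I,y)\Lambda$, where $\Lambda=\mathrm{diag}(2^j)$. Conjugation by $\Lambda$ scales $Z$ and $Z^T$ by different factors. Hence both lie in $\mathcal A$, and they generate all matrices.

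Choose finitely many loops of a common length that span at $R=I$. For general $R$, enclosing $\sqrt t\,y$ gives $\Psi(I+R/t,y)$ multiplied on both sides by invertible matrices independent of $y$. These products still span when $t$ is large. ∎

**Lemma C:** Let $n$ be large and regular, $n^{0.6}\le L\le n^{0.7}$, and $\epsilon=(\log n)/L$. Let $\Omega$ be the event that $|x(j)|\le\log^2n$ and $\|R(j)-R(n)\|\le\epsilon$ for $n<j\le n+L$. Then

$$\Pr\big(\Omega,\ \rho(n+L)>C\epsilon\mid\mathcal F_n\big)\le n^{-1/12}.$$

*Proof:* Let $\xi$ consist of the first $M'=N-1+M$ samples after time $n$. Condition on all other samples, and suppose that $\Omega$ holds for some $\xi$. For every complex $\xi$ with $\|\xi\|_\infty\le n^{0.1}$, we then have $\|R(j;\xi)-R(n)\|\le2\epsilon$. With $\lambda=\lambda_1(R(n))$, the function

$$F(\xi)=\lambda^LR^{-1}(n+L;\xi)\cdots R^{-1}(n+1;\xi)\,u(n)$$

is holomorphic on this polydisc, and $\|F\|\le e^{CL\epsilon}=n^C$.

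Let $\Phi$ be the product of the last $L-M'$ factors $\lambda R^{-1}(j;0)$. Lemma A, started at a lowest eigenvector of $R(n)$, gives $\|\Phi\|\ge n^{-C}$. Choose real unit vectors with $\Phi^Tw'=\|\Phi\|w$, and put $f=w'^TF$.

Take $\xi=(0^{N-1},ty)$ with $y$ a loop. The later matrices are then the same as for $\xi=0$, so

$$f(\xi)=c_n\|\Phi\|\,w^T\Psi(R',ty/\sqrt n)\,u'.$$

Here $c_n$ is bounded below, $u'$ is a unit vector, and $R'=S(n+N-1;0)/n$ is close to $R_x$.

By Lemma B and compactness in $(R',u',w)$, one of finitely many fixed loops has $|w^T\,\mathrm{adj}R_M\cdots\mathrm{adj}R_1\,u'|\ge c$. Scaling that loop by $t$ turns this numerator into a polynomial in $t$ of bounded degree with a coefficient bounded below. Its maximum on $|t|\le c/\sqrt n$ is therefore at least $n^{-C}$. The denominators are bounded, so $\max_{\|\xi\|_\infty\le1}|f|\ge n^{-C}$.

Let $f_d$ be the Taylor polynomial of $f$ of a large fixed degree $d$. Cauchy's estimates give $|f-f_d|\le n^{C-d/11}$ for $\|\xi\|_\infty\le\log^2n$, with $C$ independent of $d$. By equivalence of norms, $\max_Q|f_d|\ge c_dn^{-C}$ on the real cube $Q$ of that radius. The Remez inequality [14] states that

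$$\mathrm{vol}\{\xi\in Q:|f_d|\le\alpha\max\nolimits_Q|f_d|\}\le4M'\alpha^{1/d}\,\mathrm{vol}\,Q.$$

Since $\xi$ has a bounded density,

$$\Pr(\xi\in Q,\ |f|\le n^{C-d/11})=\tilde O(n^{2C/d-1/11})\le n^{-1/12}$$

for large $d$. On the rest of $\Omega$, $\log\|F\|\ge-C'L\epsilon$. Lemma A then gives $\rho_j\le C\epsilon$ at some step, and hence at the last step. ∎

*Proof of Lemma 1:* Up to end terms and bounded deterministic terms, the entries of $S(k)-kR_x$ are sums of martingale differences. These have the form $v(s)v(s-h)-\delta_{h0}$ or a sinusoid times $v(s)$. Truncation, Azuma's inequality, and the Borel–Cantelli lemma give the bounds on $R$.

Shifting the summation index shows that $E(k)$ is an $\mathcal F_0$-measurable matrix minus a quadratic function of the last $N$ samples. The same estimates give the claims on $E$.

Vectors in $\mathcal N$ annihilate the sinusoids, so the compression of $kT(k)$ to $\mathcal N$ is $kI+X(k)+\tilde O(1)$. Second-order perturbation theory gives part b.

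The products at different lags are uncorrelated and have positive variances. A centered, stationary, finitely dependent vector sequence with all moments has a Brownian approximation with error $o(k^\alpha)$ for every $\alpha>1/4$ [15, Th. 1.2]. This gives part c. ∎

*Proof of Lemma 2:* Write $a=fg$, where $g$ is the product of the factors $(z-z_i)/\max(1,|z_i|)$ over the $d$ zeros. A zero at infinity contributes the factor one. For every complex polynomial $p$ of degree at most $d$, we have $|fp|\le C\delta^{-d}\|p\|\,|a|$ on the circle, while $\|fp\|\ge c\|p\|$. The form $T-\lambda_1I$ is integration of $|\cdot|^2$ against a positive measure on the circle. The Courant–Fischer theorem, applied to the space of products $fp$, gives (7).

Part b follows from Lemma 1b if $m\le2$, so let $m\ge3$. Two continuous semialgebraic functions with the same zeros on a compact semialgebraic set each dominate a multiple of a power of the other [16, Cor. 2.6.7]. Hence, for some $\alpha>0$,

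$$\mathrm{dist}(X,\mathcal Z_d)\le C(\lambda_d(X)-\lambda_1(X))^\alpha,\qquad X\in\mathcal T,\ \|X\|\le1.\tag{8}$$

Suppose that the bound fails at a large $k\in[n,2n]$, with $n$ dyadic. Then $B(k)/\sqrt n$ has norm at most $\log n$ and lies within $\eta=n^{-c}$ of $\mathcal Z_4$, where $c$ depends on $\epsilon$. By (5), this part of $\mathcal Z_4$ is covered by polynomial images of boxes of dimension at most $m-2$. Its $\tilde O(\eta)$-neighborhood thus has volume $\tilde O(\eta^3)$.

Sample $B(nt)/\sqrt n$ at spacing $\eta^2$ in $[1,2]$. Between samples it eventually moves by only $\tilde O(\eta)$. The probability that some sample lies in the neighborhood is $\tilde O(\eta)$, which is summable over dyadic $n$. ∎

*Proof of Lemma 3:* For part a, apply Lemma C to 13 consecutive windows of length $L=k^{0.661}$ ending at $k$. By Lemma 1, all the events $\Omega$ hold eventually. The probability that they hold and all 13 windows fail is $O(k^{-13/12})$, which is summable. By Lemma A, one success gives $\rho(k)=O((\log k)/L)$.

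For part b, take $L=\theta r^2$. By Kolmogorov's inequality, $\max_j\|R(j)-R(n)\|\le C\sqrt\theta\,r/n$ with conditional probability at least $3/4$. For small $\theta$, this bound is below $(\log n)/L=r/(\theta n)$. Now apply Lemma C. ∎

*Proof of Lemma 4:* In (5) with $d=3$, let $\lambda$, the weights, and the nonreal nodes vary near $0$, $1$, and the zeros of $U$. This parametrization is an immersion. Indeed, regard the forms as functionals on polynomials in $\cos\omega$. Testing a vanishing derivative on $|U|^2$ eliminates $\dot\lambda$, and Hermite interpolation eliminates the other variations. We obtain an arbitrarily small smooth patch $\Sigma\subset\mathcal Z_3$ of codimension two.

Start a Brownian motion in the unit ball at time $1/2$. Let $\tau$ be the time it spends within $\eta$ of $\Sigma$ during $[1,2]$. Then $\mathrm E\tau\ge c\eta^2$. Writing $\Sigma$ as a graph and using the Markov property,

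$$\mathrm E\tau^2\le2\,\mathrm E\tau\int_0^1\min(1,C\eta^2/s)\,ds\le C\eta^2\log(1/\eta)\,\mathrm E\tau.$$

Hence $\Pr(\tau>0)\ge c/\log(1/\eta)$.

Take $n=4^j$ and $\eta=n^{-0.2}$. Given the past at time $n/2$, the path $B$ comes within $n^{0.3}$ of $\sqrt n\,\Sigma$ during $[n,2n]$ with probability at least $c/j$, provided that $\|B(n/2)\|\le\sqrt n$. By ergodicity of Brownian scaling, this proviso holds for a set of $j$ of positive density. The conditional Borel–Cantelli lemma gives infinitely many visits. Apply Lemma 1 and shrink $\Sigma$. ∎

*Proof of the Theorem, Part 1:* Lemmas 1b and 3a give $\mathcal L\subset\mathcal N$. If three zeros are at distance at least $\delta$ from the circle, then (7) and Lemmas 2b and 3a give $\delta^6\le Ck^{-0.155}$. Hence $\delta<k^{-1/40}$ for large $k$. ∎

*Proof of the Theorem, Part 2:* The case $m=1$ is covered at the end of Part 3. For $m\ge2$, the nonexceptional vectors of $\mathcal K$ are the unit vectors of the spaces $W=AU\mathcal P_2$, where $U$ is real of degree $m-2$ with all zeros on the circle. They form a closed set. Since $\mathcal L$ is closed too, it suffices to treat countably many $U$ with simple zeros, and a dense set of targets in each $W$.

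*Step 1: The plane of controls.* The parity classes split $W$ into a plane $W_2$ and a line spanned by a unit vector $e$. For a symmetric operator $D$, let $Y(D)$ be its compression to $W_2$ minus $(e^TDe)I$. Put $\mathcal Y=Y(\mathcal T)$.

On quadratics with coefficients $(\alpha+\gamma,\beta,\alpha-\gamma)$, a Toeplitz form equals

$$2(t_0+t_2)\alpha^2+4t_1\alpha\beta+t_0\beta^2+2(t_0-t_2)\gamma^2.$$

Thus $\mathcal Y$ is the plane of forms with $t_0=t_2$, and it contains a positive definite element $Y_+$. A Toeplitz form on $W$ is determined by its restriction to $W_2$, and the identity of $W$ does not vanish on $e$. Therefore $I\notin\mathcal Y$, and $\mathcal Y$ maps isomorphically onto the traceless symmetric operators on $W_2$.

It follows that each nonzero $Y\in\mathcal Y$ has distinct eigenvalues. Write $\nu(Y)$ for the lower one. Every line in $W_2$ is the lower eigenline along exactly one ray of $\mathcal Y$. One circuit of $Y$ around the origin reverses a continuously chosen lower eigenvector.

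*Step 2: Limit states.* Let $\Pi_n$ be the projection onto $W(n)$, and define

$$D(n)=(n/r_n)(T(n)-\lambda_1(n))\Pi_n,\qquad\chi(n)=(W(n),D(n),u(n)).$$

A *limit state* is a subsequential limit of $\chi(n)$ with first component $W$. Lemma 4 provides one with $D=0$.

By Lévy's zero–one law, for any events $H_k$, $\Pr(\bigcup_{k\ge n}H_k\mid\mathcal F_n)$ tends almost surely to the indicator that infinitely many $H_k$ occur. Apply this to finite unions from a countable base of open sets. A compact set then contains a limit point of $\chi(k)$ if each of its neighborhoods is entered after time $n$ with conditional probability bounded below along some sequence of $n$. The same holds for $u(k)$. Also, the eventual bounds of Lemmas 1–3 hold for all $k\ge n$ with conditional probability tending to one.

Let $n$ run along a sequence defining a limit state. For $j=n+tr^2$ with $t$ bounded, put

$$Y_j=Y(D(n))+(n/r)\,Y(T(j)-T(n)).$$

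Given $\mathcal F_n$, the paths $(n/r)(T(j)-T(n))$ are tight, and their compressions to $\mathcal N$ converge in law to $B$ by Donsker's theorem. Hence, with probability bounded below, they stay bounded while the increments of $Y_j$ follow any prescribed Lipschitz path in $\mathcal Y$ to any fixed accuracy. Since $r/n\ll\lambda_4(n)-\lambda_1(n)$, on this event $W(j)\to W$, $D(j)$ is bounded, and $Y(D(j))=Y_j+o(1)$.

*Step 3: The reduced recursion.* Lemmas 2b and 3a give $\|(I-\Pi_n)u(j)\|\le n^{-0.07}$. Expanding $R^{-1}(j)$ about $T^{-1}(n)$, we obtain

$$\Pi_nu(j)\propto\Big[\Pi_n-\Pi_n(T(j)-\lambda_1(n))\Pi_n\Big]u(j-1)+O(n^{-0.07}r/n).$$

The bracket commutes with $J$. Identify $W(n)$ with $W$ by a parity-preserving rotation tending to $I$. Write $\Pi_nu(j)=p_j+q_je$ with $p_j\in W_2$, and put $\zeta_j=p_j/q_j$. While $n^{-0.05}\le\|\zeta_j\|\le n^{0.05}$,

$$\zeta_j=\zeta_{j-1}-(r/n)(Y_j+o(1))\zeta_{j-1}.\tag{9}$$

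The direction of $p_j$ obeys the same recursion whenever $\|p_j\|\ge n^{-0.05}|q_j|$.

Suppose that $Y_j$ stays within $\delta$ of a Lipschitz path $\Gamma(t)$ in $\mathcal Y\setminus\{0\}$ with eigenvalue gap $g(t)$. Let $\phi_j$ be the angle from a continuously chosen lower eigenvector of $\Gamma(t)$ to that direction. The eigenvector moves by $O(r^{-2})=o(r/n)$ per step, so

$$\phi_j-\phi_{j-1}=-(r/n)\big(\tfrac12g(t)\sin2\phi_{j-1}+O(\delta)+o(1)\big).\tag{10}$$

*Step 4: Balancing the parities.* Start from the limit state with $D=0$. Fix a Lipschitz path $\Gamma$ from $-Y_+$ to $Y_+$ in $\mathcal Y\setminus\{0\}$, and a large constant $G$. Consider four consecutive events:

- $Y_j$ moves to within $C_*$ of $-GY_+$;
- the event of Lemma 3b occurs;
- the increments of $Y_j$ follow those of $G\Gamma$ within $C_*$;
- the event of Lemma 3b occurs again.

Each has conditional probability bounded below given the preceding ones. After the second, $u$ is within $O(G^{-1/2})$ of the lower eigenline of $-Y_+$ in $W_2$. After the fourth, it is within $O(G^{-1/2})$ of $\pm e$.

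In between, $Y_j$ stays within $7C_*$ of $G\Gamma$, extended as a constant. For large $G$, (10) keeps $|\phi_j|\le1/10$ until the first time that $\|p_j\|\le|q_j|$. At that time $\|\zeta_j\|=1+o(1)$.

By Step 2, there is a limit state with $Y(D)=Y_0\in\mathcal Y\setminus\{0\}$ and vector $p_0+q_0e$, where $\|p_0\|=|q_0|$. The angle between $p_0$ and the lower eigenline of $Y_0$ is at most $1/5$.

*Step 5: Steering.* Take a target proportional to $\zeta_*+e$ with $\zeta_*\ne0$. Choose a nonzero $Y_*\in\mathcal Y$ with lower eigenvector $\zeta_*$. We may assume $\nu(Y_*)\ne0$, since this excludes only finitely many lines.

Choose a Lipschitz path $\Gamma$ in $\mathcal Y\setminus\{0\}$ from $Y_0$ through $Y_+$ and $-Y_+$ to $Y_*$. Put $V(t)=\int_0^t\nu(\Gamma(s))\,ds$. Modify the path in three ways.

- Add a circuit of the origin if necessary, so that the lower eigenvector starting near $p_0/q_0$ ends in the direction of $\zeta_*$ rather than $-\zeta_*$.
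- Insert a pause at $Y_+$ or $-Y_+$ so that, on arrival at $Y_*$, the sign of $V$ is opposite to that of $\nu(Y_*)$. Then pause at $Y_*$ until $V$ has changed sign.
- Speed up the whole path so that $|V|<0.04$ throughout.

Starting from the limit state of Step 4, let $Y_j$ follow $\Gamma$ within a small $\delta$. Since $r^3/n=\log n$, (9) and (10) give $\phi_j=O(\delta)$ for $t\ge\delta$, and

$$\log\|\zeta_j\|=-(V(t)+O(\delta))\log n.$$

In particular, $\zeta_j$ remains in the range where (9) holds. During the final pause, $\log\|\zeta_j\|$ crosses $\log\|\zeta_*\|$ in steps tending to zero, while the direction of $\zeta_j$ is within $O(\delta)$ of that of $\zeta_*$. This has conditional probability bounded below for every $\delta$. By Step 2, the target belongs to $\mathcal L$. ∎

*Proof of the Theorem, Part 3:* An exceptional vector lies in $AU\mathcal P_1$, where $U$ has degree $m-1$ and all its zeros are on the circle, none at $\pm1$. Its parity components $a_\pm=(a\pm Ja)/2$ are nonzero multiples of $AU(1\pm z)$. We have $a_+^TE(j)a_-=a_+^TS(j)a_-$, whose conditional mean given $\mathcal F_0$ is $\mu(a)/4$ for all $j\ge N$. Hence $a_+^T\bar Ea_-=\mu(a)/4$.

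Suppose that $\mu(a)>0$ and that $u(k)\to a$ along a sequence. We derive a contradiction.

*Step 1: Only two eigenvalues are close.* We claim that $\lambda_3(k)-\lambda_1(k)\ge\gamma=k^{-0.51}$ eventually along the sequence. This is clear for $m=1$. Otherwise, failure and (8) would put $X(k)/\sqrt k$ within $k^{-c}$ of $\mathcal Z_3$. By Lemma 2b, $W(k)$ would then approach spaces of the form $AU'\mathcal P_2$, with the zeros of $U'$ on the circle. By Lemma 3a, $a$ would be nonexceptional.

The span of the two lowest eigenvectors of $T(k)$ is $J$-invariant and nearly contains $a$. We may therefore choose these eigenvectors as $e_\pm\to a_\pm/\|a_\pm\|$, with $Je_\pm=\pm e_\pm$. Lemma 3a also gives $\lambda_2(k)-\lambda_1(k)=O(k^{-0.66})$.

*Step 2: A scalar recursion.* On the window $k-k^{0.8}\le j\le k$, we have $\|T(j)-T(k)\|\le\epsilon=k^{-0.595}$. Write

$$u(j)=p_je_++q_je_-+h_j^++h_j^-,$$

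where $h_j^\pm$ is orthogonal to $e_\pm$ and has the same parity. By Lemma 3a, $\|h_j^\pm\|\le k^{-0.04}$.

Put $\lambda=\lambda_1(k)$ and $\alpha_\pm=e_\pm^TT(j)e_\pm-\lambda$. Perturbation theory gives $\lambda_1(j)=\lambda+\min\alpha_\pm+O(\epsilon^2/\gamma)$. By Lemma 3a,

$$u(j)=c_j\lambda R^{-1}(j)u(j-1),\qquad c_j=1+\min\alpha_\pm+O(k^{-0.66}).$$

Only $E(j)/j$ mixes the parities. Therefore

$$\|h_j^-\|\le(1-c\gamma)\|h_{j-1}^-\|+C\epsilon|q_{j-1}|+\tilde O(1/k),$$

$$|q_j|\ge(1-C\epsilon)|q_{j-1}|-C\epsilon\|h_{j-1}^-\|-\tilde O(1/k).$$

With $\kappa=k^{-0.08}$, we have $\epsilon\ll\gamma\kappa$. Thus $\Xi_j=\|h_j^-\|-\kappa|q_j|$ satisfies $\Xi_j\le(1-c\gamma/2)\Xi_{j-1}+\tilde O(1/k)$. After the first $k^{0.52}$ steps, it follows that $\|h_j^-\|\le\kappa|q_j|+k^{-0.48}$.

Substituting this bound, and putting $\eta_j=e_+^TE(j)e_-$, we get

$$q_j=(c_j-\alpha_-+O(k^{-0.66}))q_{j-1}-\eta_jp_{j-1}/k+o(1/k).$$

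The same argument applies to $p_j$. Multiplying the two recursions, $\pi_j=p_jq_j$ obeys

$$\pi_j=(1-g_j+O(k^{-0.66}))\pi_{j-1}-(\eta_j+o(1))/k,\tag{11}$$

where $g_j=|\alpha_+-\alpha_-|=O(\epsilon)$.

Divide the window into blocks of $k^{0.1}$ steps ending at $k$. By Lemma 1a and $\mu(a)>0$, the accumulated forcing in (11) over each block is at most $-ck^{-0.9}$. So once $\pi_j$ is negative at the end of a block, it is negative at all later block ends.

*Step 3: The product becomes negative.* Cut the middle third of the window into intervals of length $k^{0.79}$. The increments of $B$ over them, divided by $k^{0.395}$, are about $k^{0.01}/3$ i.i.d. Gaussian vectors. By the Borel–Cantelli lemma, for all large $k$ they include close approximations to every vector of a fixed basis of $\mathcal T$.

The functional $X\mapsto e_+^TXe_+-e_-^TXe_-$ has a nonzero limit on $\mathcal T$, because $|1+z|^2$ and $|1-z|^2$ are not proportional on the circle. By Lemma 1, $g_j\ge ck^{-0.605}$ at an endpoint of one of the intervals, and $g_j\ge k^{-0.61}$ for the next $k^{0.7}$ steps.

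Over that stretch, the multipliers in (11) have product at most $\exp(-k^{0.08})$. At its last block end, $\pi_j\le\exp(-k^{0.08})-ck^{-0.9}<0$. Hence $\pi_k<0$, contradicting $\pi_k\to\|a_+\|\|a_-\|>0$. This argument uses only almost sure estimates that do not depend on $a$, so it excludes all such $a$ simultaneously.

*Step 4: The other side is attained.* Let $U$ range over a countable dense family of the polynomials above, with simple zeros. Now let $e_\pm$ be the normalized vectors $AU(1\pm z)$. Let $X_*$ be the form $\sum_{U(z_i)=0}|b(z_i)|^2$, and choose $X'\in\mathcal T$ with $e_+^TX'e_+\ne e_-^TX'e_-$.

By ergodicity of Brownian scaling and the full support of Wiener measure, for each $\delta>0$ there are infinitely many $n$ with

$$\big\|B(nt)/\sqrt n-X_*-\delta(2t-3)X'\big\|\le\delta^2,\qquad1\le t\le2.$$

For small $\delta$, Lemmas 1 and 3a show that $u(k)$ then stays near $AU\mathcal P_1$ and passes from near one of the lines $\mathbb Re_\pm$ to near the other. Its steps tend to zero. Letting $\delta\to0$, we find that $\mathcal L$ contains one of the two closed arcs of directions joining these lines. In particular, it contains $e_\pm$, which proves Part 2 for $m=1$.

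On the plane $AU\mathcal P_1$, $\mu(pe_++qe_-)$ is a constant multiple of $pq$. If the constant is nonzero, Steps 1–3 exclude the arc on which $\mu>0$, so $\mathcal L$ contains the arc on which $\mu<0$. Since $\mu$ is continuous and $\mathcal L$ is closed, every exceptional $a$ with $\mu(a)<0$ belongs to $\mathcal L$. ∎
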